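# Sharing Representative Proxies Across Elections on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

In the proxy voting model of Anshelevich, Fitzsimmons, Vaish and Xia, voters on a line delegate to their nearest proxy. The proxies are *θ-representative* if every voter's favorite candidate is within $\theta$ of her proxy's favorite. We ask how many proxies are needed when the same proxies must serve $r\ge2$ elections with different, known sets of candidates in $[0,1]$. Proxies may be placed anywhere on the line.

For fixed $r$, the worst-case answer is $\lfloor 3r/2\rfloor/\theta+O(1)$. For even $r$ it is exactly $\frac{3r}{2}(\lceil1/\theta\rceil-1)$. For odd $r$ our bounds differ by at most $\lfloor 3r/2\rfloor$, whatever the value of $\theta$. Sharing can require more proxies than appointing a separate set for each election, and we show that the supremum of this ratio is exactly $5/2$. An optimal shared arrangement can be computed in polynomial time. We also find the leading constants when many candidates may withdraw, and when the candidates are random and a small failure probability is allowed.

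## 1 Introduction

Representatives usually serve for more than one vote. Anshelevich et al. (2021) showed how to place $O(1/\theta)$ proxies on a line so that every voter, wherever she is, has a nearest proxy whose favorite candidate is within $\theta$ of her own. Such an arrangement survives any change in the electorate. However, it is built for one set of candidates, and the next vote will offer another. We ask what it costs for *one* arrangement to be representative in several elections.

One might solve each election separately and appoint all the resulting proxies. This fails, because adding a proxy can destroy representation. When two adjacent candidates are far apart, the two proxies next to their midpoint must be mirror images about it, and a newcomer may break the symmetry. Different elections impose different mirrors, all of which must be respected at once.

The resulting cost depends on the parity of the number of elections. To leading order in $1/\theta$, two elections need $3/\theta$ proxies in the worst case, three need $4/\theta$, four need $6/\theta$, and five need $7/\theta$.

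| Requirement | Upper bound | Lower bound |
|---|---|---|
| $r\ge2$ elections, $r$ even | $\frac{3r}{2}\,n$ (Theorem 2) | $\frac{3r}{2}\,n$ (Proposition 1) |
| $r\ge3$ elections, $r$ odd | $\lceil\frac{3r-1}{2\theta}\rceil$ (Theorem 2) | $\frac{3r-1}{2}\,n$ (Proposition 1) |
| Ratio to the sum of separate optima | $5/2$ (Theorem 3) | $5/2$, in the limit (Theorem 3) |
| Up to $f\ge1$ withdrawals | $\frac34(f+1)(f+2)n+\frac3\theta$ (Proposition 2) | $3\lfloor\frac{(f+1)^2}{4}\rfloor n$ (Proposition 2) |
| Random candidates, failure probability $\delta<\frac12$ per voter | $\frac{3}{2\delta}\,n$ (Proposition 3) | $(\frac{3}{2\delta}-2)\,n$ (Proposition 3) |

**Table 1:** *Summary of results for unrestricted proxies on the line, where $n=\lceil1/\theta\rceil-1$. All lower bounds are for worst-case instances.*

**Our Contributions.**

- We determine the leading term of the worst-case number of shared proxies for every $r\ge2$, and the exact value for even $r$ (Theorem 2 and Proposition 1). The main technical step is the upper bound for odd $r$. The single-election construction extends to give the coefficient $3r/2$, and we show that the true coefficient is $(3r-1)/2$.
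- On every instance, the shared optimum is at most $5/2$ times the sum of the separate optima. No smaller constant works, even for two elections (Theorem 3).
- An optimal shared arrangement can be computed in polynomial time, with $r$ part of the input (Theorem 1). If proxies must sit on candidates, two elections may admit no shared arrangement at all (Example 1).
- When the candidates are uncertain, the cost need not grow with the number of possible candidate sets (Propositions 2 and 3).

## 2 Related Work

The closest work is that of Anshelevich et al. (2021), who treat one election. For unrestricted proxies they prove an upper bound of $\frac32\lceil1/\theta\rceil$ and a lower bound of $\lceil1/\theta\rceil$, and they give a polynomial-time algorithm. We use four of their ideas: forced bisectors, greedy cuts, the expand-and-merge construction, and a dynamic program over feasible intervals. Our upper bound for even $r$ and our algorithm are direct extensions of these. To our knowledge, sharing an arrangement between candidate sets has not been studied before. We assume $r\ge2$ and do not revisit their single-election bounds.

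Cohensius et al. (2017) study how delegation to randomly chosen proxies affects outcomes. Bielous and Meir (2023) consider proxies who choose their positions on a line strategically. Amanatidis et al. (2023) design proxies for voters with incomplete approval ballots.

Our problem also resembles that of finding few sites whose Voronoi diagram contains prescribed boundaries. This is NP-hard in the plane (Heath and Kasif, 1993); see Aloupis et al. (2013) for constructions. Rohrer and Weber (2023) reduce one-dimensional nearest-neighbor training sets optimally by using chains of successive reflections, and the blocks in our Lemma 6 are chains of this kind. In those problems all boundaries are given. In ours only some are, and the rest must be chosen.

## 3 Preliminaries

Fix $\theta\in(0,1)$ and write $n=\lceil1/\theta\rceil-1\ge1$. Two points are *$\theta$-close* if their distance is at most $\theta$, and *$\theta$-far* otherwise.

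**Candidates:** A *slate* is a finite nonempty set $C\subset[0,1]$. We do not require it to contain $0$ and $1$, although the slates in Proposition 1 do. For $v\in\mathbb R$, the *favorite* $\mathrm{top}_C(v)$ is the candidate nearest to $v$. The function $\mathrm{top}_C$ is nondecreasing.

**Voters and proxies:** An *arrangement* is a finite nonempty set $P\subset\mathbb R$. A voter $v$ delegates to her nearest proxy $p^v$. A *proxy bisector* is the midpoint of two adjacent proxies. Tie-breaking is directionally consistent: each location has a fixed direction, left or right, in which it breaks all ties among candidates or proxies.

**Definition 1 (θ-representation).** A voter $v$ is *represented* for $C$ if $\mathrm{top}_C(v)$ and $\mathrm{top}_C(p^v)$ are $\theta$-close. An arrangement is *$\theta$-representative for $C$* if every $v\in[0,1]$ is represented.

**Definition 2 (Shared Proxy Voting).** Given slates $C_1,\dots,C_r$, a *shared arrangement* is one that is $\theta$-representative for all of them. Its minimum size is $\mathrm{opt}(C_1,\dots,C_r)$. The maximum of this quantity over all $r$-tuples of slates is $N(r,\theta)$.

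In an optimal arrangement, every proxy serves some voter in $[0,1]$. A voter outside $[0,1]$ then has the same proxy and the same favorites as the nearer endpoint. Optimal arrangements therefore represent every $v\in\mathbb R$.

### Basic Properties and Examples

The midpoint of two adjacent $\theta$-far candidates of a slate is a *forced bisector* of that slate.

**Lemma 1 (Anshelevich et al., 2021).** *In a $\theta$-representative arrangement for $C$, every forced bisector of $C$ is a proxy bisector.*

*Proof.* Otherwise, voters just to its left and right share a proxy. No candidate is $\theta$-close to both of their favorites. ∎

**Example 1 (Unions and restricted positioning both fail).** Let $\theta=1/2$, $C_1=\{0,1\}$ and $C_2=\{0,0.2,1\}$. The arrangements $\{0,1\}$ and $\{0.2,1\}$ serve $C_1$ and $C_2$, respectively. Their union fails for $C_1$, since $0.5$ is not one of its bisectors. Any shared arrangement has bisectors at $0.5$ and $0.6$, so it has a proxy between them, where there is no candidate. The arrangement $\{0.45,0.55,0.65\}$ serves both slates.

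**Lemma 2.** *Suppose that $k\ge2$ proxy bisectors are equally spaced at distance $\varepsilon$. Then there is a proxy strictly between each consecutive two, one less than $\varepsilon$ to the left of the first, and one less than $\varepsilon$ to the right of the last.*

*Proof.* Consecutive bisectors are separated by a proxy. So the proxy immediately to the right of the first bisector is less than $\varepsilon$ from it, and so is its mirror image. The last bisector is symmetric. ∎

A finite set $B$ of *cuts* divides $\mathbb R\setminus B$ into open *pieces*. An interval is *safe* for $C$ if the favorites of its points are pairwise $\theta$-close. The set $B$ is safe if all its pieces are, and adding cuts preserves safety. An arrangement *realizes* $B$ if every cut is a proxy bisector.

**Lemma 3.**

(a) *If $P$ realizes $B$ and the piece containing $p^v$ is safe for $C$, then $v$ is represented for $C$.*

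(b) *(Anshelevich et al., 2021.) Every slate has a safe set of at most $n$ cuts.*

(c) *An open interval of length at most $\theta/2$ with no forced bisector of $C$ is safe for $C$.*

*Proof.* (a) A voter who is not at a cut lies in the same piece as her proxy. A voter at a cut has the same proxy and favorite as the voters just beside her, in her tie-breaking direction.

(b) Take the leftmost candidate as a reference. Find the first candidate that is $\theta$-far from it on the right, and cut midway between that candidate and its predecessor. Repeat with that candidate as the reference. References are more than $\theta$ apart, so there are fewer than $1/\theta$ of these *greedy cuts*.

(c) Suppose that $x<y$ in the interval have $\theta$-far favorites $a<a'$. These are not adjacent, so some candidate $e$ lies between them. Then $x\le(a+e)/2$ and $y\ge(e+a')/2$, which gives $y-x>\theta/2$. ∎

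The next lemma is the expand-and-merge construction, extended to allow prescribed proxies.

**Lemma 4.** *Let $B$ and $Q$ be disjoint finite sets, with $Q\neq\emptyset$ or $|B|\ge2$. Some arrangement of size at most $|Q|+\lfloor3|B|/2\rfloor$ contains $Q$ and realizes $B$.*

*Proof.* Center small, disjoint open intervals at the cuts, avoiding $Q$. Enlarge each in turn, keeping its center, until it touches another interval or a point of $Q$. Place proxies at $Q$ and at all endpoints. A maximal chain of $k\ge2$ touching intervals has $k+1\le3k/2$ endpoints. An interval that touches no other has an endpoint in $Q$, so it adds at most one proxy. ∎

## 4 Sharing Proxies Among $r$ Elections

### 4.1 Algorithm for Computing the Optimal Number of Shared Proxies

**Theorem 1 (Optimal shared arrangement).** *Suppose that ties are broken to the left. Given any number of slates with rational candidates and a rational $\theta$, an optimal shared arrangement can be computed in polynomial time.*

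The proof, in Appendix A, runs the dynamic program of Anshelevich et al. on the common refinement of the slates' Voronoi cells.

### 4.2 Upper and Lower Bounds for Shared Proxies

Write $M=\lfloor3r/2\rfloor$.

**Theorem 2 (Upper bound for shared proxies).** *For every $r\ge2$ and $\theta\in(0,1)$,*
$$N(r,\theta)\le\min\big\{\lfloor3rn/2\rfloor,\ \lceil M/\theta\rceil\big\}.$$

*Proof Sketch.* The first bound comes from applying Lemma 4 to the greedy cuts of all the slates. It implies the second when $r$ is even.

For odd $r$, we first choose a safe set with at most $r$ cuts in every window of length $\theta$. Greedy cuts need not have this property. We then realize the cuts in blocks, each of which uses one more proxy than it has cuts. A block of only two cuts is used only when the gap after it is at least the sum of the two neighboring gaps.

To see the effect of parity, suppose that all blocks are pairs. The gaps inside pairs then cover at most about a third of the line. A window can contain an odd number of cuts only if one of its ends lies in such a gap. So the average window contains at most about $r-\frac13$ cuts, which cost $\frac32(r-\frac13)=M$ proxies. Appendix B gives the full proof, which handles arbitrary mixtures of block sizes. ∎

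**Proposition 1 (Lower bound for shared proxies).** *For every $r\ge2$ and $\theta\in(0,1)$, there are $r$ slates, each containing $0$ and $1$, for which every shared arrangement has at least $Mn$ proxies. Each of these slates alone needs at most $n+1$.*

*Proof.* Since $\theta<1/n$, we can choose $d\in(\theta,1/n)$ with $\eta:=1-nd\le\theta$. Let $\varepsilon=\eta/(5r)$.

Divide the elections into $\lfloor r/2\rfloor$ groups of size two, except that one group has size three if $r$ is odd. The members of group $u=0,1,\dots$ receive the offsets $5u\varepsilon$, $(5u+1)\varepsilon$ and, if needed, $(5u+2)\varepsilon$. The election with offset $o$ has the slate
$$\{0,1\}\cup\{o+jd:0\le j\le n\}.$$
Since $o\le\eta$, the $n+1$ proxies $o+jd$ serve this slate.

Its forced bisectors are $o+(j-\frac12)d$ for $1\le j\le n$. By Lemmas 1 and 2, for each such $j$, a group $u$ of size $k$ forces $k+1$ proxies into the interval
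$$(j-\tfrac12)d+\big((5u-1)\varepsilon,\ (5u+3)\varepsilon\big).$$
These intervals are pairwise disjoint. The total is $n(r+\lfloor r/2\rfloor)=Mn$. ∎

Thus $N(r,\theta)=Mn$ for even $r$. For odd $r$ the two bounds differ by at most $M$, and by at most one when $1/\theta\le n+1/M$. The bounds can also be read in terms of a budget.

**Corollary 1 (Bounds on θ).** *For $r\ge2$ elections and a budget of $k>M$ proxies, $\theta=M/k$ is always achievable. No $\theta<1/(\lfloor k/M\rfloor+1)$ is always achievable.*

## 5 The Price of Sharing

On the instances of Proposition 1 with even $r$ and small $\theta$, sharing costs about $3/2$ times as much as separate arrangements. Other instances are worse. A proxy that serves a whole cluster of candidates in one election may be pulled away from that cluster by another election, and must then be replaced.

**Theorem 3 (Price of sharing).** *For all slates and all $\theta\in(0,1)$,*
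$$\mathrm{opt}(C_1,\dots,C_r)\le\tfrac52\sum_{i=1}^r\mathrm{opt}(C_i).$$
*For each $r\ge2$, no smaller constant is valid for all slates and all $\theta$.*

*Proof.* Let $P_i$ be optimal for $C_i$. Let $B$ consist of the proxy bisectors of all the $P_i$, and let $Q=(\bigcup_iP_i)\setminus B$. Both sets have size at most $\sum_i|P_i|$, and $Q$ contains the leftmost proxy. Lemma 4 gives an arrangement $P$ of the required size.

Fix $i$ and a voter $v$. Let $q$ be her proxy in $P_i$, and $p$ her proxy in $P$. Since $P$ realizes the bisectors of $P_i$, a voter at $p$ would also choose $q$ in $P_i$. So the favorites of $v$ and $p$ in $C_i$ are both $\theta$-close to that of $q$.

Moreover, $q$ is either a proxy or a proxy bisector of $P$, so $v$ and $p$ lie weakly on the same side of $q$. By monotonicity, their favorites lie weakly on the same side of $\mathrm{top}_{C_i}(q)$. Hence they are $\theta$-close to each other.

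Appendix C proves tightness. ∎

## 6 Uncertain Slates

The slates may not be known when the proxies are appointed. In two natural cases, the cost is independent of how many slates are possible. Both proofs are in Appendix D.

**Proposition 2 (Withdrawals).** *Let $f\ge1$. For every slate $C$, some arrangement of at most $\frac34(f+1)(f+2)n+3/\theta$ proxies is $\theta$-representative for every slate obtained by deleting at most $f$ candidates from $C$. For some $C$, at least $3\lfloor(f+1)^2/4\rfloor n$ proxies are necessary.*

For fixed $\theta$, the worst-case cost is therefore $(\frac34+o(1))nf^2$ as $f$ grows.

**Proposition 3 (Random slates).** *Let $0<\delta<1/2$. For every distribution over finitely many slates, some arrangement of at most $3n/(2\delta)$ proxies represents each voter with probability at least $1-\delta$. For some distribution, at least $(\frac3{2\delta}-2)n$ proxies are necessary.*

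## 7 Concluding Remarks

We have found the leading term of the worst-case cost of sharing proxies among $r\ge2$ elections on the line, and the exact price of sharing relative to separate arrangements. For odd $r$ we have not determined the additive term, which lies in a range of length at most $\lfloor3r/2\rfloor$. It would also be interesting to allow each election its own tolerance, or to let slates arrive over time when proxies cannot be dismissed.

# Appendix

## A Proof of Theorem 1

The midpoints of adjacent candidates, taken over all slates, divide $\mathbb R$ into left-open, right-closed *atoms* $X_1<\dots<X_m$, the first and last of which are unbounded. Every $\mathrm{top}_C$ is constant on each atom. The atom boundaries form a safe set, so the optimum is at most $2m$.

By monotonicity, the points whose favorites are $\theta$-close to those of $X_i$ in every slate form an interval $(\lambda_i,\rho_i]\supseteq X_i$, possibly with infinite ends. An arrangement represents all of $\mathbb R$ exactly when the Voronoi cell of each proxy in $X_i$ lies in this interval.

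Consider sequences $p_1<\dots<p_k$ that satisfy all these constraints, except possibly the one on the right end of the last cell. Let $F_k$ be the set of possible values of $p_k$. Then $F_1$ is the union of the atoms with $\lambda_i=-\infty$. The optimum is the least $k$ for which $F_k$ meets an atom with $\rho_i=\infty$.

A proxy $p\in X_h$ may be followed by a proxy $p'\in X_i$ with $p'>p$ exactly when $\lambda_i\le(p+p')/2\le\rho_h$. This is automatic if $h=i$. Hence $F_{k+1}\cap X_i$ is the intersection of $X_i$ with the union of the following intervals:

- $(\inf(F_k\cap X_i),\infty)$, if $F_k\cap X_i\ne\emptyset$;
- $\{2x-p:\lambda_i\le x\le\rho_h,\ p\in S\}$, for each $h<i$ with $\lambda_i\le\rho_h$ and each component $S$ of $F_k\cap X_h$.

An interval of the second kind has supremum $2\rho_h-\inf S$, which does not depend on $i$. So every new component has either such a supremum or the supremum of an atom. Distinct components have distinct suprema, so their total number grows by at most $m$ per step.

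Every finite endpoint arises from an atom boundary by at most $k$ reflections about atom boundaries, and thus has polynomial bit length. All the sets $F_k$ with $k\le2m$ can therefore be computed in polynomial time. Tracing the recurrence backwards gives an optimal arrangement. ∎

## B Proof of Theorem 2

The greedy cuts of all the slates form a safe set of $t\le rn$ cuts. If $t\le1$, two proxies suffice. Otherwise Lemmas 3 and 4 give $\lfloor3rn/2\rfloor$ proxies. For even $r$, this is $Mn\le\lceil M/\theta\rceil$.

Now let $r=2s+1$ with $s\ge1$, so that $M=3s+1$. Rescale so that $\theta=1$ and the slates lie in $[0,L]$, where $L$ is the original value of $1/\theta$. A *window* is an open interval of length $1$. We must show that $\lceil ML\rceil$ proxies suffice.

### Choosing the cuts

**Lemma 5.** *For any $r\ge3$ slates, there is a set of cuts in $[\frac12,L-\frac12]$ that is safe for every slate and has at most $r$ cuts in each window.*

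*Proof.* Begin with the forced bisectors of all the slates, which lie in $(\frac12,L-\frac12)$. They divide $(-\frac12,L+\frac12)$ into open *segments*. It suffices to make the pieces inside the segments safe, since no new favorites occur further out.

In each segment $(b,b')$ with $b'-b\ge2$, add a *grid* of cuts on $[b+1,b'-1]$ that includes both endpoints and has spacing at most $\frac12$.

*Step 1: Cuts for one slate in one segment.* Fix a segment $(b,b')$ and a slate. Let $c$ and $c'$ be the favorites just to the right of $b$ and just to the left of $b'$. If $c'-c\le1$, the segment is already safe, so assume $c'-c>1$.

Adjacent candidates in $[c,c']$ are at most $1$ apart, because the segment contains no forced bisector. Writing $c^+$ for the successor of $c$, we have
$$b<\frac{c+c^+}{2}\le c+\frac12,\qquad\text{and symmetrically}\qquad b'>c'-\frac12. \tag{1}$$

Let $g$ be the midpoint of the last candidate in $[c,c+1]$ and its successor. Let $h$ be the midpoint of the first candidate in $[c'-1,c']$ and its predecessor. Then $(b,g)$ and $(h,b')$ are safe. Also $g>(c^++c+1)/2$, which gives the first of the symmetric bounds
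$$g>\max\{b,c\}+\tfrac12,\qquad h<\min\{b',c'\}-\tfrac12. \tag{2}$$

We add one or two cuts in $J=[c+\frac12,c'-\frac12]\subset(b,b')$.

If $h\le g$, add the cut $\max\{h,c+\frac12\}$. It lies in $[h,g]\cap J$, so both sides of it are safe.

If $g<h$, a point between $g$ and $h$ has a favorite $e\in(c+1,c'-1)$. In particular, $c'-c>2$. Add the cuts
$$z=\min\{g,b'-1\},\qquad z'=\max\{h,b+1\}.$$
By (1) and (2), both lie in $J$. The intervals $(b,z)$ and $(z',b')$ are safe, so it remains to consider $(z,z')$.

- Suppose $b'-b\ge2$. If $z<b+1$, then $z=g>b+\frac12$, and the symmetric statement holds for $z'$. So the grid divides $(z,z')$ into pieces of length at most $\frac12$. These are safe by Lemma 3(c).
- Suppose $b'-b<2$, so that $c'-c<3$ by (1). Assume that $x<y$ in $(z,z')$ have favorites $a,a'$ with $a'-a>1$. Since $x>c+\frac12$, we have $a\ge c^+$, and hence $a'>c^++1$. If $a'\ge c'-1$, then $y\ge h$, and also
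$$y\ge\frac{e+a'}{2}>\frac{c+c^+}{2}+1>b+1.$$
This contradicts $y<z'$. So $a'<c'-1$, and symmetrically $a>c+1$. But then $a'-a<c'-c-2<1$, a contradiction.

Doing this for all segments and all slates yields a safe set in $[\frac12,L-\frac12]$.

*Step 2: Windows that contain a forced bisector.* Such a window $W$ contains no grid point. Say that a slate *owns* its forced bisectors and the cuts added for it in Step 1. We claim that $W$ contains at most one point owned by each slate.

First, $W$ cannot contain both $z$ and $z'$ from one segment. It would then also contain $b$ or $b'$, whereas $z'\ge b+1$ and $z\le b'-1$.

For the other cases, attach an interval to each owned point $y$. For a forced bisector, take the interval between its two candidates. For a cut from Step 1, take $[c,c']$. The attached interval contains $[y-\frac12,y+\frac12]$. By monotonicity, the intervals that one slate attaches to different segments or forced bisectors have disjoint interiors. So the corresponding points are at least $1$ apart. This proves the claim, and $W$ contains at most $r$ cuts.

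*Step 3: The remaining windows.* Suppose that a window with no forced bisector contains four consecutive cuts $y_1<y_2<y_3<y_4$. Replace $y_2$ and $y_3$ by the median $y^*$ of $y_2$, $(y_1+y_4)/2$ and $y_3$.

Each of $(y_1,y^*)$ and $(y^*,y_4)$ is either an old piece or shorter than $\frac12$. So safety is preserved, by Lemma 3(c). No window gains cuts, because a window containing $y^*$ must contain $y_2$ or $y_3$. Repeat this step until every window without a forced bisector has at most $3\le r$ cuts. ∎

Let $b_0<\dots<b_{t-1}$ be the cuts from Lemma 5. We may assume $t\ge2$. Whenever both indices are in range,
$$b_{j+r}\ge b_j+1. \tag{3}$$

### Realizing the cuts

**Lemma 6.** *The cuts can be divided into some number $K$ of consecutive blocks, each of size at least two, and realized by $t+K$ proxies, so that every block $\{b_j,b_{j+1}\}$ of size two, other than the last block, satisfies $j+3\le t-1$ and*
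$$b_j+2b_{j+2}\ge2b_{j+1}+b_{j+3}. \tag{4}$$

*Proof.* Let $w_j=b_{j+1}-b_j$, with $w_{t-1}=\infty$. We choose radii $x_j\in(0,w_j)$ from left to right, and place proxies at $b_j\pm x_j$.

To start a block at $j\le t-2$, choose $0<x_{j+1}<\min\{w_j,w_{j+1}\}$ and set $x_j=w_j-x_{j+1}$. If $j\le t-3$ and $w_{j+1}<w_j+w_{j+2}$, also require $x_{j+1}>w_{j+1}-w_{j+2}$. This is possible because $w_{j+1}-w_{j+2}<\min\{w_j,w_{j+1}\}$.

Suppose that the current block has reached $b_k$, where $k\le t-2$. If $w_k-x_k<w_{k+1}$, set $x_{k+1}=w_k-x_k$ and add $b_{k+1}$ to the block. Otherwise start a new block at $k+1$. In that case $w_{k+1}$ is finite, so $k+1\le t-2$. Also $x_k+x_{k+1}<x_k+w_{k+1}\le w_k$, so the two blocks do not overlap.

The intervals $(b_j-x_j,b_j+x_j)$ are thus disjoint, and consecutive ones in a block share an endpoint. Their $t+K$ endpoints realize the cuts.

If a block other than the last stops after $b_j,b_{j+1}$, then $j+2\le t-2$ and $w_{j+1}-x_{j+1}\ge w_{j+2}$. So the additional requirement was not imposed. Hence $w_{j+1}\ge w_j+w_{j+2}$, which is (4). ∎

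### Counting the proxies

**Lemma 7.** *We have $t+K<ML+1$.*

*Proof.* Number the blocks $0,\dots,K-1$. Let $t_k$ be the number of cuts before block $k$, with $t_K=t$, and put
$$q_k=t_k-2k,\qquad S_k=k-sq_k.$$
The sequence $q_k$ starts at $0$ and is nondecreasing. The walk $S_k$ starts at $0$, rises by one at each block of size two, and does not rise at any larger block. Writing $A=S_K$ and $q=q_K$, we have
$$t=2A+rq,\qquad t+K=3A+Mq=\frac{Mt+A}{r}. \tag{5}$$

By (3), $\lfloor(t-1)/r\rfloor\le b_{t-1}-b_0\le L-1$, so $t\le rL$. If $A\le0$, then (5) gives $t+K\le ML$. Assume from now on that $A\ge1$.

We use only the blocks at which the walk sets a new record. For $0\le a\le A-1$, let $k(a)$ be the first block that raises the walk from $a$ to $a+1$. It has size two, and $k(a)$ increases with $a$. Put $u_a=q_{k(a)}$. Then $u_0\le\dots\le u_{A-1}\le q$, and the first cut of block $k(a)$ has index $2a+ru_a$.

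For integers $0\le j\le2A-1$ and $0\le u\le q$, define
$$y(j,u)=b_{j+ru}-u.$$
The index is in range by (5). By (3), $y$ is nondecreasing in both arguments, and $y(j+r,u)\ge y(j,u)+1$ whenever both sides are defined. Set
$$\alpha_a=y(2a,u_a)\quad(0\le a\le A-1),\qquad\alpha_a=-\tfrac12\quad(a<0).$$
For $0\le a\le A-1$, monotonicity gives
$$\tfrac12\le\alpha_a\le y(2A-2,q)=b_{t-2}-q<L-\tfrac12-q. \tag{6}$$

Fix $0\le a\le A-2$. For $i\in\{a,a+1\}$, we claim that
$$y(2i+1,u_a)\ge\alpha_{i-s}+1. \tag{7}$$
If $i<s$, the right side is $\frac12$, and the left side is at least $b_0\ge\frac12$. If $i\ge s$, the claim follows from $2i+1=2(i-s)+r$ and $u_a\ge u_{i-s}$.

Block $k(a)$ is not the last block, so (4) applies to it. Subtracting $3u_a$ from both sides of (4) and using (7), we obtain
$$\begin{aligned}
\alpha_a+2\alpha_{a+1}&\ge y(2a,u_a)+2y(2a+2,u_a)\\
&\ge2y(2a+1,u_a)+y(2a+3,u_a)\\
&\ge2\alpha_{a-s}+\alpha_{a+1-s}+3.
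\end{aligned} \tag{8}$$

Now consider the potential
$$\Phi_a=2\alpha_a+3\sum_{i=1}^{s-1}\alpha_{a-i}+2\alpha_{a-s},$$
whose coefficients sum to $3s+1=M$. By (8), for $0\le a\le A-2$,
$$\Phi_{a+1}-\Phi_a=2\alpha_{a+1}+\alpha_a-\alpha_{a+1-s}-2\alpha_{a-s}\ge3.$$
By (6), $\Phi_0\ge1-(M-2)/2$ and $\Phi_{A-1}<M(L-\frac12-q)$. Therefore
$$3(A-1)\le\Phi_{A-1}-\Phi_0<M(L-q)-2.$$
By (5), this says that $t+K<ML+1$. ∎

Since $t+K$ is an integer, it is at most $\lceil ML\rceil$. The arrangement realizes a safe set, so it is a shared arrangement by Lemma 3(a). This proves Theorem 2. ∎

## C Proof of Tightness in Theorem 3

Let $k\ge3$. We work on $[0,k]$ with tolerance $\varepsilon=1/100$, and rescale by $1/k$ at the end. For $0\le j\le k-1$, put
$$(q_j,q_j')=\begin{cases}(j+\frac25,\ j+\frac35+\varepsilon)&\text{if $j$ is even,}\\[2pt] (j+\frac35,\ j+\frac25+\varepsilon)&\text{if $j$ is odd.}\end{cases}$$
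Let $C_1$ consist of the points $q_j$ and $q_j\pm\varepsilon$, and let $C_2$ consist of the points $q'_j$ and $q_j'\pm\varepsilon$.

The forced bisectors of $C_1$ are $1,\dots,k-1$, and those of $C_2$ are $1+\varepsilon,\dots,k-1+\varepsilon$. The proxies $q_j$ serve $C_1$, and the proxies $q_j'$ serve $C_2$. So each separate optimum is at most $k$.

Take a shared arrangement. By Lemma 2, it has a proxy in each of $(j-\varepsilon,j)$, $(j,j+\varepsilon)$ and $(j+\varepsilon,j+2\varepsilon)$, for $1\le j\le k-1$. We claim that $I_j=(j+\varepsilon,j+1)$ contains at least four proxies for $1\le j\le k-2$.

For $q\in\{q_j,q_j'\}$, the interval $[q-\varepsilon,q+\varepsilon]$ contains a proxy or a proxy bisector. Indeed, if it contains no bisector, its two endpoints share a proxy. That proxy's favorite in the corresponding slate must be $q$, so it lies in the interval. Thus there is a proxy or a proxy bisector within $2\varepsilon$ of each of $j+\frac25$ and $j+\frac35$.

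The outermost proxies in $I_j$ are within $2\varepsilon$ of $j$ and of $j+1$. If they are the only ones, their bisector is within $\varepsilon$ of $j+\frac12$, which does not suffice.

Suppose that there is exactly one more proxy, at $j+y$. The two bisectors are then within $\varepsilon$ of $j+y/2$ and $j+(1+y)/2$. So two of the numbers $y/2<y<(1+y)/2$ must be within $3\varepsilon$ of $\frac25$ and $\frac35$, respectively. The three possible choices put $y$ within $6\varepsilon$ of both $\frac45$ and $\frac35$, of both $\frac25$ and $\frac15$, or of both $\frac45$ and $\frac15$. Each is impossible, since $12\varepsilon<\frac15$. This proves the claim.

Hence $\mathrm{opt}(C_1,C_2)\ge4(k-2)+(k-1)=5k-9$. After rescaling, let the other $r-2$ slates be $\{0,1\}$, each with optimum $2$. The ratio is at least $(5k-9)/(2k+2r-4)$, which tends to $5/2$ as $k$ grows. ∎

## D Proofs of Propositions 2 and 3

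**Proof of Proposition 2.** Write $C=\{c_1<c_2<\cdots\}$. After at most $f$ withdrawals, every forced bisector is the midpoint of a $\theta$-far pair $c_i,c_{i+k}$ with $1\le k\le f+1$.

For fixed $k$ and a fixed residue of $i$ modulo $k$, these pairs span intervals with disjoint interiors, so there are at most $n$ of them. In total there are at most $\binom{f+2}{2}n$ such midpoints. Cut at all of them and at the multiples of $\theta/2$ in $(0,1)$. By Lemma 3(c), this set is safe for every remaining slate. Lemma 4 gives the upper bound.

For the lower bound, choose $d\in(\theta,1/n)$ and a sufficiently small $\varepsilon>0$. Let
$$X=\{4i\varepsilon,\ (4i+1)\varepsilon:0\le i\le f\},\qquad Y=\{4(f+1)k\varepsilon:0\le k\le f\}.$$
The set $X$ consists of $f+1$ pairs of *twins*. For $0\le j\le n$, place a cluster of candidates at $jd+X$ if $j$ is even, and at $jd+Y$ if $j$ is odd.

Consider one of the $n$ gaps between clusters, and number the candidates on each side outward from $0$. Candidate $i$ of the $X$-cluster and candidate $k$ of the $Y$-cluster become adjacent after $i+k$ withdrawals. So their midpoint must be a proxy bisector whenever $i+k\le f$.

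For fixed $k$, these values of $i$ include $\lfloor(f+1-k)/2\rfloor$ complete pairs of twins. Each pair gives two bisectors at distance $\varepsilon/2$. The left members of different pairs of bisectors are at least $2\varepsilon$ apart. By Lemma 2, each pair therefore needs three proxies of its own. Summing over $k$ and over the gaps gives
$$3n\sum_{\ell=1}^{f+1}\lfloor\ell/2\rfloor=3n\lfloor(f+1)^2/4\rfloor.\qquad∎$$

**Proof of Proposition 3.** Let $\mu(E)$ be the expected number of greedy cuts of the random slate that lie in $E$. Then $\mu(\mathbb R)\le n$.

Put $b_0=-\infty$. While $\mu((b_j,\infty))>\delta$, let $b_{j+1}$ be the least $x$ with $\mu((b_j,x])>\delta$. This creates at most $n/\delta$ cuts, and every open piece has measure at most $\delta$.

Realize these cuts by Lemma 4, or by at most two proxies if there is at most one cut. This uses at most $3n/(2\delta)$ proxies. Each piece avoids the greedy cuts of the random slate with probability at least $1-\delta$, and it is then safe. Lemma 3(a) gives the guarantee.

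For the lower bound, draw uniformly from the $r=\lceil1/\delta\rceil-1\ge2$ slates of Proposition 1. Each has probability greater than $\delta$, so the arrangement must be $\theta$-representative for all of them. This requires $\lfloor3r/2\rfloor n\ge(\frac3{2\delta}-2)n$ proxies. ∎
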